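\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Mean-field stability of bi-polarization under weak homophily:\\ a short proof by payoff gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu and Wu studied three opinions, conservative $(+)$, neutral $(\odot)$ and liberal $(-)$, on a rapidly rewiring directed graph. For the mean-field equations of this model, and under weak homophily, they showed that bi-polarization is stable exactly when an emergent game has an internal Nash equilibrium. This paper gives a short, elementary proof of that theorem, including the threshold case. The proof rests on one formula for the payoff gap between an extreme opinion and the neutral one. When the equilibrium exists, the decay rate of the neutral opinion at a polarized state is a sum of two nonnegative terms that never vanish together. When it does not, every internal state with equally large extreme camps evolves to neutral consensus. No Jacobian matrix is computed, and the threshold needs no separate treatment.
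\end{abstract}

\section{Introduction}
A population is bi-polarized when two opposed camps survive and nobody holds the opinion between them. If the camps do not learn from each other, every such state is at rest. Its stability then depends on the fate of a few neutral agents, who can convert members of both camps and can be converted by both. When do the neutral agents die out?

The constrained voter model is a basic setting for this question. On a static graph it ends in consensus or in a frozen mixture of the two extremes \cite{VKR,VR}. If a constant bias towards or against the extremes is added, the mean-field equations can be solved exactly, and the sign of the bias decides whether polarization attracts \cite{Mobilia}. On a rapidly rewiring graph the bias is produced by the links and depends on the state. With two opinions, it is described by a matrix game \cite{WDW,WW}.

Wang, Liu and Wu \cite{WLW} carried this approach to three opinions. Their main theorem says that, under weak homophily, bi-polarization is stable for the mean-field equations if and only if a $3\times3$ game has an internal Nash equilibrium. Their proof calculates the Jacobian eigenvalues along the polarized states, adds an expansion at the threshold, and solves for the internal fixed point of a replicator equation. We know of no other proof of the full statement. Here we obtain both sides of the equivalence from one linear formula, Eq.~\eqref{gap}, without using any lemma of \cite{WLW}.

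Section~\ref{model} recalls the model. Section~\ref{main} derives the theorem from two lemmas, one of which is proved in Appendix~\ref{app}. Section~\ref{concl} compares the two proofs and credits the ideas that we borrow.

\section{Co-evolutionary model}\label{model}
The model is that of \cite{WLW}. There are $N$ agents on a directed graph of mean out-degree $L$, and each link points from a student to a teacher. The fractions of the three opinions form a state $x=(x_+,x_\odot,x_-)$ in the simplex $\Delta=\{x\ge0: x_++x_\odot+x_-=1\}$. A state is \emph{internal} if $x_+x_\odot x_-\neq0$.

\subsection{Opinion dynamics}
With probability $\phi$, a time step is an opinion update. A random agent consults one of her teachers at random, if she has any. She copies that teacher unless the two hold opposite extreme opinions.

\subsection{Linking dynamics}
Otherwise a random link is drawn. It breaks with probability $K_0$ if its ends agree, $K_1$ if exactly one end is neutral, and $K_2$ if its ends hold opposite extremes, where $K_0,K_1,K_2\in(0,1)$. One end of a broken link, chosen by a fair coin, keeps its role and takes a new random partner.

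\begin{definition}[\cite{WLW}]
The model has weak homophily if $K_0<K_1$.
\end{definition}

\section{Two payoff gaps decide the stability of bi-polarization}\label{main}
The \emph{emergent game} and its payoffs are
\begin{equation}\label{game}
M=\begin{pmatrix}
1/K_0&1/K_1&1/K_2\\
1/K_1&1/K_0&1/K_1\\
1/K_2&1/K_1&1/K_0
\end{pmatrix},
\qquad
\begin{pmatrix}f_+\\ f_\odot\\ f_-\end{pmatrix}
=M\begin{pmatrix}x_+\\ x_\odot\\ x_-\end{pmatrix}.
\end{equation}
In the regime $\phi\to0^+$, $L/N\to0^+$, $N\to\infty$, stability is defined in \cite{WLW} through the mean-field equations
\begin{equation}\label{ode}
\dot x_\pm=\frac{x_\pm x_\odot}{K_1}\left(\frac1{f_\odot}-\frac1{f_\pm}\right),
\qquad
\dot x_\odot=-\dot x_+-\dot x_- .
\end{equation}
This is Eq.~(7) of \cite{WLW}, with its denominators written as payoffs. The payoffs are positive on $\Delta$, so each $\dot x_m$ is $x_m$ times a smooth bounded function. Hence solutions are unique, exist for all time and stay in $\Delta$, and positive coordinates stay positive.

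\begin{remark}
The origin of Eq.~\eqref{ode} is as follows. Freeze $x$ and treat a new partner as a uniform sample of the population. A selected link with opinions $(m,n)$ becomes $(m,n')$, where $n'\ne n$, with probability $x_{n'}/(2M_{mn})$, and likewise at its other end. The weights $x_mx_nM_{mn}$ satisfy detailed balance. The mean-field description therefore gives an agent of opinion $m$ a teacher of opinion $n$ with probability $M_{mn}x_n/f_m$, and gains minus losses yield Eq.~\eqref{ode}. The proofs do not use this remark: the theorem, here as in \cite{WLW}, is a statement about Eq.~\eqref{ode}.
\end{remark}

\begin{definition}[\cite{WLW}]\label{def}
Bi-polarization is called stable when the set of rest points $\mathcal B=\{(\xi,0,1-\xi):0<\xi<1\}$ is asymptotically stable for Eq.~\eqref{ode}.
\end{definition}

For a continuum of rest points, asymptotic stability has two common meanings:
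\begin{itemize}
\item[(S)] solutions that start sufficiently near $\mathcal B$ stay within any prescribed distance of $\mathcal B$, and their distance to $\mathcal B$ tends to zero;
\item[(P)] each point of $\mathcal B$ is Lyapunov stable, and every solution that starts sufficiently near it converges to a point of $\mathcal B$.
\end{itemize}
Our statements hold with either meaning, whether or not initial states are required to be internal.

Set
\[
h=\frac1{K_0}-\frac1{K_1},\qquad d=\frac1{K_0}+\frac1{K_2}-\frac2{K_1}.
\]
Weak homophily is $h>0$, and the condition $\frac1{K_1}-\frac1{K_2}<\frac1{K_0}-\frac1{K_1}$ is $d>0$. Subtracting the middle row of $M$ from the other two gives the \emph{payoff gaps}
\begin{equation}\label{gap}
g_\pm:=f_\pm-f_\odot=h(x_\pm-x_\mp)+d\,x_\mp-h\,x_\odot .
\end{equation}
With the weights $w_\pm=x_\pm/f_\pm$, Eq.~\eqref{ode} gives
\begin{equation}\label{neutral}
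\dot x_\odot=-\frac{G}{K_1f_\odot}\,x_\odot,\qquad\text{where } G=w_+g_++w_-g_- .
\end{equation}

\begin{lemma}\label{stab}
Under weak homophily, bi-polarization is stable if and only if $d>0$.
\end{lemma}
Appendix~\ref{app} proves this lemma by reading the sign of $G$ from Eq.~\eqref{gap}.

\begin{lemma}\label{nash}
Under weak homophily, $M$ has an internal Nash equilibrium if and only if $d>0$.
\end{lemma}
\noindent\textbf{Proof.}
An internal state is a Nash equilibrium exactly when the three payoffs agree, that is, when $g_+=g_-=0$. By Eq.~\eqref{gap},
\begin{equation}\label{sum}
g_++g_-=d(1-x_\odot)-2h\,x_\odot .
\end{equation}
If $d\le0$, this is negative at every internal state. If $d>0$, both gaps vanish at the internal state $(h,d,h)/(2h+d)$. \hfill$\square$

\begin{theorem}[Theorem 1 of \cite{WLW}]\label{thm}
Assume weak homophily. For the mean-field equations \eqref{ode} of the regime $\phi\to0^+$, $L/N\to0^+$, $N\to\infty$, the following are equivalent:
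\begin{itemize}
\item[i)] bi-polarization is stable;
\item[ii)] the emergent game $M$ has an internal Nash equilibrium;
\item[iii)] $\frac1{K_1}-\frac1{K_2}<\frac1{K_0}-\frac1{K_1}$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof.}
By Lemmas~\ref{stab} and~\ref{nash}, each statement is equivalent to $d>0$. \hfill$\square$

\medskip
How many neutral agents can the two camps absorb? By analogy with coordination games, \cite{WLW} uses the neutral fraction of the internal equilibrium as an approximate measure of the attraction basin. The payoff gaps turn one side of this analogy into a bound. It is not needed for Theorem~\ref{thm}.

\begin{proposition}\label{basin}
Assume weak homophily and $d>0$, and let $\theta=\min\{\frac12,\frac{d}{2h+d}\}$. Every solution of Eq.~\eqref{ode} that starts with $x_+x_->0$ and $x_\odot<\theta$ converges to a point of $\mathcal B$. If $K_0\le K_2$, no larger constant can replace $\theta$.
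\end{proposition}
\noindent\textbf{Proof.}
Let $\mu=\min\{h,d/2\}$ and $\ell=\mu(1-x_\odot)-hx_\odot$, so that $\ell>0$ exactly when $x_\odot<\theta$. Consider such a state, and suppose by symmetry that $x_+\ge x_-$. Then $w_+\ge w_-$, because
\[
x_+f_--x_-f_+=(x_+-x_-)\left(\frac{x_++x_-}{K_2}+\frac{x_\odot}{K_1}\right).
\]
Eqs.~\eqref{gap} and \eqref{sum} give $g_+\ge\ell$ and $g_++g_-\ge2\ell$. Hence
\[
G=(w_+-w_-)g_++w_-(g_++g_-)\ge(w_++w_-)\ell>0 .
\]
Thus any $\delta\in(0,\theta)$ can be used in part (b) of Appendix~\ref{app}, which gives the convergence. If $K_0\le K_2$, then $d\le2h$, and the internal Nash equilibrium is a rest point with $x_\odot=\theta$. \hfill$\square$

\section{Conclusions}\label{concl}
The model, the game and Theorem~\ref{thm} are due to Wang, Liu and Wu \cite{WLW}. They attribute the mean-field equations and a partial criterion to an earlier conference paper (their Ref.~[15]), which we know only from their account.

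The present proof is simpler than theirs in three respects.
i) Their argument depends on the sign of a Jacobian eigenvalue, given as a ratio of two quadratics in $\xi$ with coefficients polynomial in $K_0,K_1,K_2$. The transverse eigenvalue is $-G$, and Eq.~\eqref{key} displays its sign without differentiation or expansion. The other eigenvalue is zero, so linearization needs a further argument to give nonlinear stability; here one integration does this.
ii) The cases $d<0$ and $d=0$ are settled by the same inequality.
iii) The Nash equilibrium is read from the formula that decides stability, so no replicator equation has to be solved. This also shows why the two conditions coincide: each holds exactly when the extremes earn more than the neutral opinion at $(\frac12,0,\frac12)$, where $g_\pm=d/2$.

The tools are classical. Writing imitation dynamics through payoff differences is standard \cite{HS}. The sign of $(x_+-x_-)(w_+-w_-)$ is the two-term case of Chebyshev's sum inequality \cite{HLP}. Proving convergence and stability near a continuum of equilibria by bounding the length of orbits is a known method, treated in general by Bhat and Bernstein \cite{BB}. The line $x_+=x_-$ is already used in \cite{WLW} for the threshold case.

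\appendix
\section{Proof of Lemma~\ref{stab}}\label{app}

\noindent(a) \emph{Let $d\le0$.} Eq.~\eqref{ode} is unchanged when $+$ and $-$ are exchanged, so by uniqueness the line $x_+=x_-$ is invariant. At its internal states, Eq.~\eqref{gap} gives
\[
g_+=g_-=d\,x_+-h\,x_\odot<0 .
\]
On this line, Eq.~\eqref{neutral} is therefore a scalar autonomous equation whose right-hand side is positive for $0<x_\odot<1$. Hence $x_\odot(t)\to1$ from every internal state of the line. Such states lie arbitrarily near $(\frac12,0,\frac12)\in\mathcal B$, so both (S) and (P) fail.

\medskip
\noindent(b) \emph{Let $d>0$.} On the closed edge $x_\odot=0$, Eq.~\eqref{gap} gives
\begin{equation}\label{key}
G=h\,(x_+-x_-)(w_+-w_-)+d\,(w_+x_-+w_-x_+).
\end{equation}
On this edge the larger camp has the larger weight, since $x_+f_--x_-f_+=(x_+^2-x_-^2)/K_2$. So both terms of Eq.~\eqref{key} are nonnegative. The first vanishes only at $x_+=x_-=\frac12$, where the second is positive. Thus $G>0$ on the whole closed edge.

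By compactness, there are $\delta,\kappa>0$ such that $G/(K_1f_\odot)\ge\kappa$ on the strip $\{x\in\Delta:x_\odot\le\delta\}$. By Eq.~\eqref{neutral}, a solution that starts in the strip stays there and satisfies
\[
x_\odot(t)\le x_\odot(0)\,e^{-\kappa t}.
\]
The $\ell^1$ distance from $x$ to $\mathcal B$ is $2x_\odot$, so (S) holds.

Finally, Eq.~\eqref{ode} gives $|\dot x_\pm|\le Cx_\pm x_\odot$ on $\Delta$ for some constant $C$. If the solution starts in the strip with $x_+x_->0$, then
\[
\int_0^\infty\left|\frac{\mathrm d}{\mathrm dt}\log x_\pm\right|\mathrm dt\le\frac{C}{\kappa}\,x_\odot(0).
\]
Hence $x_+$ and $x_-$ converge to positive limits, and each stays within a factor $e^{Cx_\odot(0)/\kappa}$ of its initial value. This factor tends to $1$ as the initial state approaches a point of $\mathcal B$, so (P) holds. \hfill$\square$

\begin{thebibliography}{9}
\bibitem{VKR} F.~Vazquez, P.~L. Krapivsky and S.~Redner. Constrained opinion dynamics: freezing and slow evolution. \emph{Journal of Physics A}, 36:L61, 2003.

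\bibitem{VR} F.~Vazquez and S.~Redner. Ultimate fate of constrained voters. \emph{Journal of Physics A}, 37:8479, 2004.

\bibitem{Mobilia} M.~Mobilia. Fixation and polarization in a three-species opinion dynamics model. \emph{Europhysics Letters}, 95:50002, 2011. arXiv:1104.5147.

\bibitem{WDW} B.~Wu, J.~Du and L.~Wang. Bridging the gap between opinion dynamics and evolutionary game theory: some equivalence results. In \emph{39th Chinese Control Conference}, pages 6707--6714, 2020.

\bibitem{WW} Y.~Wang and B.~Wu. A tale of two emergent games: opinion dynamics in dynamical directed networks. arXiv:2405.02856, 2024.

\bibitem{WLW} Y.~Wang, Y.~Liu and B.~Wu. The stability of bi-polarization on dynamical directed graphs: an emergent game perspective. arXiv:2507.08449, 2025.

\bibitem{HS} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

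\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}, second edition. Cambridge University Press, 1952.

\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria. \emph{Mathematics of Control, Signals, and Systems}, 22:155--184, 2010.
\end{thebibliography}

\end{document}
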